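\documentclass{article}

\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Sharp convergence rates for the linearized\\ Gaussian water-tank observer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study the speed of the symmetry-based observer of Auroux and Bonnabel, which corrects a shallow water model by Gaussian convolutions of the height error. After linearization around the fluid at rest, this error was known to converge strongly, with no rate, in a fully measured square tank. With the convolutions truncated to the measured region, we prove strong convergence in every bounded connected Lipschitz tank, from measurements on any set of positive area. For data in the domain of the generator, the error is $O(\log\log t/\log t)$ when the whole surface is measured. The same bound holds for partial measurements in $C^2$ or rectangular tanks, if only the height equation is corrected. In a fully measured disk this rate is attained, with an explicit constant that does not depend on the gains. In fully measured rectangles with the Dirichlet condition, the exact rate is $(\log t)^{-(1+o(1))\log\log\log t/\log 4}$ when the squared aspect ratio is rational, and $t^{-1/4+o(1)}$ for almost every aspect ratio.
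\end{abstract}

\section{Introduction}

This study comes from an estimation problem for shallow water flows: the height of the surface is measured, and the state of the fluid is to be recovered. Auroux and Bonnabel \cite{AB} proposed an observer whose correction terms are convolutions with Gaussian kernels. These terms respect the invariance of the model under rotations and translations, and they filter the noise. In return they act very weakly on short waves. We determine what this costs in speed of convergence.

The main theorem of \cite{AB} concerns a square tank in which the height is measured everywhere. It states that the height error, linearized around the fluid at rest, tends to zero in the energy norm. The proof imposes a Dirichlet condition and uses Fourier series. It shows that each mode decays exponentially, but it gives no rate for the whole error. Apte, Auroux and Ramaswamy \cite{AAR} extended the method to the linearized compressible Navier--Stokes equations on the torus. They assign decay rates to finitely many Fourier modes, and they study partial measurements numerically. For corrections that do not involve Gaussian smoothing, there are non-linear results in one space dimension: see the kinetic observers of \cite{BMPS}, the exponential synchronization theorem of \cite{GGK}, and its discrete counterpart \cite{CG}. To our knowledge, no rate is known for the observer of \cite{AB}, even in the square.

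The error solves a wave equation with a non-local damping. For local damping on an open set, Lebeau \cite{lebeau} proved decay at a logarithmic rate. Rates for abstract damped systems follow from resolvent bounds \cite{BD,BT}, which in turn follow from lower bounds for the damping on packets of eigenfunctions \cite{CPSST}. Kavian and Zhang \cite{KZ} used such lower bounds, together with eigenvalue gaps, to obtain polynomial decay in rectangles. In our problem the damping operator is compact and has an entire kernel, and the main work is to find the right lower bounds. This links the question to severely ill-posed problems, such as the moment problem \cite{talenti} and the inversion of the truncated Fourier transform \cite{LS,IN}.

Our first contribution is Theorem \ref{thm1}. It extends strong convergence to general tanks and to measurement sets of positive area. It also gives the rate $\log\log t/\log t$, either for full measurements and arbitrary gains, or for partial measurements in a $C^2$ or rectangular tank when the velocity gain is zero. For a fully measured disk it gives an exact equivalent, so the rate cannot be improved in general.

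Our second contribution is Theorem \ref{thm2}, which gives the rate in fully measured rectangles whose squared aspect ratio is rational or generic. It covers the Dirichlet condition with arbitrary gains, and rigid walls with zero velocity gain. In particular it settles the setting of \cite{AB}. There the decay is faster than every power of $1/\log t$ and slower than every power of $1/t$, and it is governed by the number of ways of writing an integer as a sum of two squares.

In Section \ref{model:sec} we describe the model and the observer, and we state and prove the general theorem. Section \ref{rect:sec} treats rectangular tanks. Section \ref{ccl:sec} contains concluding comments and the cases that remain open.

\section{Water-tank system, observer, and rate of convergence}\label{model:sec}

\subsection{Saint-Venant model}

The tank is a bounded connected open set $\Omega\subset\RR^2$. The height $h$ and the horizontal velocity $v$ satisfy
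\[
\partial_t h=-\nabla\cdot(hv),\qquad \partial_t v=-(v\cdot\nabla)v-g\nabla h ,
\]
where $g>0$ is the gravity. The height is measured at all times on a measurable set $\omega\subset\Omega$ of area $\abs\omega>0$. We write $\norm{\cdot}$ and $\ip{\cdot,\cdot}$ for the norm and scalar product of the complex space $L^2(\Omega)$.

\subsection{The Gaussian observer}

The kernels are
\[
\varphi_h(x)=\beta_he^{-\alpha_h\abs x^2},\qquad \varphi_v(x)=\beta_ve^{-\alpha_v\abs x^2},
\qquad \alpha_h,\alpha_v,\beta_h>0,\quad\beta_v\ge0 .
\]
We truncate the convolutions to the measured region, and set
\[
K_hf=\mathbf 1_\omega\,\big(\varphi_h*(\mathbf 1_\omega f)\big),\qquad
K_vf=\mathbf 1_\omega\,\big(\varphi_v*(\mathbf 1_\omega f)\big).
\]
These operators are bounded, self-adjoint and non-negative on $L^2(\Omega)$, because a Gaussian has a positive Fourier transform. The observer is
\begin{align*}
\partial_t\hat h&=-\nabla\cdot(\hat h\hat v)+K_h(h-\hat h),\\
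\partial_t\hat v&=-(\hat v\cdot\nabla)\hat v-g\nabla\hat h+K_v\nabla(h-\hat h).
\end{align*}
When $\omega=\Omega$ this is the observer of \cite{AB}, with the truncation prescribed and simulated there. It is unchanged by a rigid motion of the frame.

\subsection{Convergence rate on the linearized system}\label{cv:sec}

We linearize around $(h,v)=(\bar h,0)$, with $\bar h>0$ constant. The errors $\tilde h$ and $\tilde v$ satisfy
\begin{equation}\label{first:eq}
\partial_t\tilde h=-\bar h\,\nabla\cdot\tilde v-K_h\tilde h,\qquad
\partial_t\tilde v=-(g+K_v)\nabla\tilde h .
\end{equation}
Hence $u=\tilde h$ solves the damped wave equation
\begin{equation}\label{wav:eq}
\partial_t^2u=\bar h\,\nabla\cdot\big((g+K_v)\nabla u\big)-K_h\partial_tu .
\end{equation}
We consider two boundary conditions.
\begin{itemize}
\item[(D)] The Dirichlet condition, used in the proof of \cite{AB}. We set $V=H_0^1(\Omega)$, and no regularity of $\partial\Omega$ is required.
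\item[(N)] The rigid wall condition $\tilde v\cdot\mathbf n=0$, which gives $\mathbf n\cdot(g+K_v)\nabla u=0$. We assume that $\Omega$ is Lipschitz, and set $V=H^1(\Omega)$.
\end{itemize}
Let $A$ be the self-adjoint operator associated with the form
\[
a(u,u')=\bar h\ip{(g+K_v)\nabla u,\nabla u'},\qquad u,u'\in V .
\]
The state $U=(u,\partial_tu)$ belongs to $\cH=V\times L^2(\Omega)$. In case (N) its first component is taken modulo constants. The norm
\[
\norm{(u,w)}_\cH^2=a(u,u)+\norm w^2
\]
is equivalent to the norm $(\norm{\nabla u}^2+\norm w^2)^{1/2}$ of \cite{AB}. The operator
\[
\cA(u,w)=(w,-Au-K_hw),\qquad\Dom\cA=\Dom A\times V,
\]
is a skew-adjoint operator minus a bounded non-negative one. It therefore generates a contraction semigroup $S(t)$. We will see that $\cA$ is invertible, and we measure the speed of convergence by
\[
\rho(t)=\norm{S(t)\cA^{-1}}_{\cH\to\cH}.
\]
This is the best constant in the inequality $\norm{S(t)U_0}_\cH\le\rho(t)\norm{\cA U_0}_\cH$.

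\begin{thm}\label{thm1}
Consider equation \eqref{wav:eq} with condition (D) or (N).
\begin{enumerate}
\item[(i)] The operator $\cA$ has a bounded inverse, $\rho(t)\to0$, and $\norm{S(t)U_0}_\cH\to0$ for every $U_0\in\cH$. Moreover $\liminf_{t\to\infty}t^{1/2}\rho(t)>0$, so $\rho$ never decays exponentially.
\item[(ii)] Assume that $\omega=\Omega$, or else that $\beta_v=0$ and $\Omega$ is a $C^2$ domain or a rectangle. Then
\[
\rho(t)=O\Big(\frac{\log\log t}{\log t}\Big)\qquad(t\to\infty).
\]
\item[(iii)] Assume that $\omega=\Omega$. In case (D), if $\Omega$ is contained in a disk of radius $R$, then
\begin{equation}\label{sharp:eq}
\limsup_{t\to\infty}\ \frac{\log t}{\log\log t}\,\rho(t)\le\frac{R}{\sqrt{g\bar h}} .
\end{equation}
If $\Omega$ is a disk of radius $R$, then in both cases (D) and (N)
\[
\rho(t)\sim\frac{R}{\sqrt{g\bar h}}\ \frac{\log\log t}{\log t}.
\]
\end{enumerate}
\end{thm}

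The function $\rho$ also controls the $L^2$ errors for all data of finite energy. Let $(\tilde h,\tilde v)$ solve \eqref{first:eq}, with $(\tilde h,\partial_t\tilde h)=S(t)U_0$ and $U_0\in\cH$. Then $S(t)\cA^{-1}U_0=(\phi,\tilde h)$ for some $\phi$; in case (N) this uses the mass balance $\int_\Omega(\partial_t\tilde h+K_h\tilde h)=0$. By \eqref{first:eq}, the field $v_\infty=\tilde v+(g+K_v)\nabla\phi$ is independent of time and divergence free. Thus
\[
\norm{\tilde h(t)}+\norm{\tilde v(t)-v_\infty}\le C\rho(t)\norm{U_0}_\cH .
\]
The field $v_\infty$ is omitted in the comment after Theorem 1 of \cite{AB}, but it is needed: a divergence-free current tangent to the wall, with $\tilde h=0$, is a steady solution of \eqref{first:eq}. The same obstruction appears in \cite{AAR}.

The constant in (iii) has a physical meaning. It is the time a gravity wave takes to travel the distance $R$. The gains do not enter it, so in a disk no tuning of the four parameters improves the leading term.

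\subsection{Proof of Theorem \ref{thm1}}\label{proof:sec}

Let $c=(g\bar h)^{1/2}$. Taking $ct$ as the time variable gives an equation of the same form with $g\bar h=1$. If $\tilde\rho$ is its rate, then $\rho(t)=c^{-1}\tilde\rho(ct)$. So we assume from now on that $g\bar h=1$, which gives $\norm{\nabla u}^2\le a(u,u)$.

The letter $C$ denotes positive constants that may depend on $\Omega$, $\omega$ and the parameters. We write $K=K_h$, $\alpha=\alpha_h$ and $\norm u_K=\ip{Ku,u}^{1/2}$. Every solution $U(t)=(u(t),w(t))=S(t)U_0$ satisfies the energy identity
\begin{equation}\label{energy:eq}
\norm{U(t)}_\cH^2+2\int_0^t\norm{w}_K^2=\norm{U_0}_\cH^2 .
\end{equation}

We use three published results. In the first two, $S(t)$ is a bounded semigroup on a Hilbert space, its generator $\cA$ has no spectrum on $i\RR$, and $M(\lambda)=\sup_{\abs s\le\lambda}\norm{(is-\cA)^{-1}}$.
\begin{itemize}
\item Batty and Duyckaerts \cite{BD}: $\rho(t)\to0$, and for all large $\lambda$,
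\begin{equation}\label{BD:eq}
\rho(t)\le C/\lambda\quad\text{whenever}\quad t\ge CM(\lambda)\log\big((1+M(\lambda))(1+\lambda)\big).
\end{equation}
\item Borichev and Tomilov \cite{BT}: if $M(\lambda)=O(\lambda^s)$ with $s>0$, then $\rho(t)=O(t^{-1/s})$.
\item Burq and Moyano \cite[Theorem 1]{BM}: let $\Omega$ be a bounded connected $C^2$ domain or a flat torus, and let $E\subset\Omega$ have positive area. If $\lambda\ge1$ and $u$ is a combination of eigenfunctions of $-\Delta$ (Dirichlet or Neumann) with eigenvalues at most $\lambda^2$, then
\begin{equation}\label{BM:eq}
\norm u\le e^{C_E\lambda}\norm u_{L^2(E)} .
\end{equation}
The case of a rectangle follows from that of the torus by reflection.
\end{itemize}

\paragraph{The damping in terms of moments.}
We start from the standard expansion of the Gaussian kernel (see e.g.\ \cite{SHS}). Expanding $e^{2\alpha x\cdot y}$ in a power series gives, for any choice of origin,
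\begin{equation}\label{moments:eq}
\norm u_K^2=\beta_h\sum_{\gamma\in\mathbb N^2}\frac{(2\alpha)^{\abs\gamma}}{\gamma!}\abs{m_\gamma}^2,
\qquad m_\gamma=\int_\omega x^\gamma e^{-\alpha\abs x^2}u(x)\,dx .
\end{equation}
Polynomials are dense in $L^2(\omega)$, so $\norm u_K=0$ only if $u=0$ almost everywhere on $\omega$.

For a polynomial $P$, let $\abs P_1$ be the sum of the moduli of its coefficients. If $B$ is a fixed disk or rectangle and $\deg P\le N$, then
\begin{equation}\label{coef:eq}
\abs P_1\le C^{N+1}\norm P_{L^2(B)} .
\end{equation}
This follows by expanding $P$ in products of Legendre polynomials on a square contained in $B$.

\begin{lem}\label{mom:lem}
Let $u\in L^2(\Omega)$ and $b>0$. If $Z$ is entire on $\mathbb C^2$ and $\abs{Z(z)}\le e^{b\abs z^2}$, then
\begin{equation}\label{entire:eq}
\Big|\int_\omega uZ\Big|\le C_b\norm u_K^{3/4}\norm u^{1/4}.
\end{equation}
If $N\ge1$ and $P$ is a polynomial of degree at most $N$, then
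\begin{align}
\Big|\int_\omega uPe^{-\alpha\abs x^2}\Big|&\le(CN)^{N/2}\abs P_1\norm u_K,\label{polw:eq}\\
\Big|\int_\omega uP\Big|&\le CN^{N/2}\abs P_1\norm u_K^{3/4}\norm u^{1/4}.\label{pol:eq}
\end{align}
\end{lem}

To prove the lemma, put $n=\abs\gamma$, with the convention $0^0=1$. By \eqref{moments:eq} we have $\abs{m_\gamma}\le C^{n+1}n^{n/2}\norm u_K$, which gives \eqref{polw:eq}. We also have $\abs{m_\gamma}\le C^{n+1}\norm u$, hence
\[
\abs{m_\gamma}\le C^{n+1}n^{3n/8}\norm u_K^{3/4}\norm u^{1/4}.
\]
Write $Z(z)e^{\alpha(z_1^2+z_2^2)}=\sum c_\gamma z^\gamma$. Cauchy's inequality on the polydisk of radius $\sqrt n$ gives $\abs{c_\gamma}\le e^{2(b+\alpha)n}n^{-n/2}$. Since $\int_\omega uZ=\sum c_\gamma m_\gamma$, summation yields \eqref{entire:eq}. Finally $\abs{P(z)}\le\abs P_1N^{N/2}e^{\abs z^2}$, so \eqref{pol:eq} follows from \eqref{entire:eq}. This proves the lemma.

Let $A_0$ be $-\Delta$ with the Dirichlet or Neumann condition. If $\beta_v=0$, then $A=A_0$ and we set $W=0$. In case (D) with $\omega=\Omega$, integration by parts shows that $A=A_0+W$, where
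\[
Wu(x)=-\bar h\int_\Omega\Delta\varphi_v(x-y)\,u(y)\,dy .
\]
We apply \eqref{entire:eq} to this kernel and to its derivatives in $x$. In both situations we obtain
\begin{equation}\label{W:eq}
A=A_0+W,\qquad W=W^*,\qquad\norm{Wu}_{C^4(\overline\Omega)}\le C\norm u_K^{3/4}\norm u^{1/4}.
\end{equation}
No relation between $\alpha_v$ and $\alpha_h$ is needed.

\paragraph{Strong convergence.}
The operator $\cA$ has compact resolvent, because $V$ embeds compactly in $L^2(\Omega)$. Suppose that $\cA(u,w)=i\lambda(u,w)$ with $\lambda$ real. By \eqref{energy:eq}, $\norm w_K=0$. Hence $w$ vanishes almost everywhere on $\omega$, and so does $\nabla w$, since $w\in H^1(\Omega)$. Thus $Kw=0$ and $K_v\nabla w=0$.

The eigenvalue equation now gives $Au=-i\lambda w$ and $Aw=\lambda^2w$, that is, $-\Delta w=\lambda^2w$ in $\Omega$. So $w$ is real-analytic on a connected set and vanishes on a set of positive area. Therefore $w=0$, and then $a(u,u)=0$. We conclude that $\cA$ has no spectrum on $i\RR$. By \cite{BD}, $\rho(t)\to0$, and strong convergence follows from the density of $\Dom\cA$.

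\paragraph{Slowly damped modes.}
All our lower bounds come from the following lemma.

\begin{lem}\label{low:lem}
Let $e\in\Dom A$ with $\norm e=1$, let $\lambda\ge1$, and put $r=Ae-\lambda^2e$. Assume that, for some $\eta,s\in[0,1]$,
\[
\abs{\ip{w,r}}\le\eta\norm w_K^s\norm w^{1-s}\qquad\text{for all }w\in L^2(\Omega).
\]
Then, for all $t\ge0$,
\[
\rho(t)\ge\frac{1-\norm e_K\,t^{1/2}-\eta\lambda^{-1}t^{1-s/2}}{\lambda+C}.
\]
\end{lem}

For the proof, take $U_0=(e/\lambda,ie)$ and let $E=\norm{U_0}_\cH\ge1$. We have
\[
\cA U_0=i\lambda U_0-(0,r/\lambda+iKe),\qquad
\cA^*U_0=-i\lambda U_0+(0,r/\lambda-iKe).
\]
The assumption implies $\norm r\le C$, so $\norm{\cA U_0}_\cH\le(\lambda+C)E$. The function $\zeta(t)=\ip{U(t),U_0}_\cH$ satisfies
\[
\zeta'-i\lambda\zeta=\ip{w,r/\lambda-iKe},\qquad\zeta(0)=E^2 .
\]
By \eqref{energy:eq}, $\norm w\le E$ and $\int_0^t\norm w_K^2\le E^2$. Using $\abs{\ip{w,Ke}}\le\norm w_K\norm e_K$ and H\"older's inequality in time, we get
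\[
E\norm{U(t)}_\cH\ge\abs{\zeta(t)}\ge E^2-E\big(\norm e_K\,t^{1/2}+\eta\lambda^{-1}t^{1-s/2}\big).
\]
Since $E\ge1$, the lemma follows.

We can now complete the proof of (i). Let $(e_j)$ be an orthonormal eigenbasis of $A$, ordered by increasing eigenvalue. The min-max principle, applied with functions supported in a square inside $\Omega$, bounds the $j$-th eigenvalue by $Cj$. Parseval's identity and \eqref{moments:eq} give $\sum_j\norm{e_j}_K^2=\beta_h\abs\omega$. Put $n=\lceil4\beta_h\abs\omega t\rceil$. Some index $j\in(n,2n]$ then satisfies $\norm{e_j}_K^2\le1/(4t)$. For large $t$, Lemma \ref{low:lem} with $\eta=0$ gives $\rho(t)\ge C^{-1}t^{-1/2}$.

\paragraph{Full measurements.}
Let $\omega=\Omega$ be contained in the disk $B$ of radius $R$, whose center we take as origin. Each $w\in V$ has an extension $f\in H^1(B)$ such that
\[
\norm f_{L^2(B)}\le C\norm w,\qquad\norm{\nabla f}_{L^2(B)}\le\kappa\norm{\nabla w}.
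\]
In case (D) we extend by zero, and $\kappa=1$. If $\Omega=B$, again $\kappa=1$. In the remaining case we apply Stein's extension operator to $w$ minus its mean, add the mean back, and use Poincar\'e's inequality; then $\kappa$ depends on $\Omega$.

The next lemma adapts Talenti's argument for the moment problem \cite{talenti}. The Legendre polynomials are replaced by the Zernike polynomials of the disk \cite{DX}.

\begin{lem}\label{int:lem}
For every $\eps>0$ there is $C_\eps$ such that, for all $w\in V$ and all integers $N\ge1$,
\[
\norm w\le(1+\eps)\frac{\kappa R}{N}\norm{\nabla w}+(C_\eps N)^{N/2}\norm w_K .
\]
\end{lem}

To see this, consider the Hermitian form defined on $H^1(B)$ by
\[
\ell(f,f)=\int_B\big(R^2\abs{\nabla f}^2-\abs{x\cdot\nabla f}^2\big)\ge0 .
\]
For a polynomial $Q$ we have $\ell(f,Q)=\ip{f,\mathcal LQ}_{L^2(B)}$, where
\[
\mathcal LQ=-R^2\Delta Q+\nabla\cdot\big(x\,(x\cdot\nabla Q)\big).
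\]
There is no boundary term, because $R^2\nabla Q-x(x\cdot\nabla Q)$ is tangent to $\partial B$. If $Q$ has degree $n$, then $\mathcal LQ-n(n+2)Q$ has lower degree. By symmetry, $\mathcal L=n(n+2)$ on the space of polynomials of degree at most $n$ that are orthogonal to all polynomials of lower degree. Let $f_n$ be the $L^2(B)$ projection of $f$ on this space. Bessel's inequality for $\ell$ gives $\sum n(n+2)\norm{f_n}_{L^2(B)}^2\le\ell(f,f)$. So, if $f$ is the extension of $w$, the polynomial $P=\sum_{n<N}f_n$ satisfies
\[
\norm{w-P}\le\frac{\kappa R}{N}\norm{\nabla w},\qquad\norm P_{L^2(B)}\le C\norm w .
\]

Given $\eps'>0$, fix a polynomial $T$ with $\abs{1-Te^{-\alpha\abs x^2}}\le\eps'$ on $B$, and let $Z=PTe^{-\alpha\abs x^2}$. Then
\[
\norm{w-Z}\le\frac{\kappa R}{N}\norm{\nabla w}+C\eps'\norm w .
\]
By \eqref{coef:eq} and \eqref{polw:eq}, $\abs{\ip{w,Z}}\le(C_{\eps'}N)^{N/2}\norm w\,\norm w_K$. We insert these two bounds in $\norm w^2=\ip{w,w-Z}+\ip{w,Z}$ and take $\eps'$ small. This proves the lemma.

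We also need the equipartition of energy. For $U_0\in\Dom\cA$,
\[
\frac d{dt}\Big(\operatorname{Re}\ip{w,u}+\tfrac12\norm u_K^2\Big)=\norm w^2-a(u,u).
\]
In case (N) we use here the representative of $u$ for which $\int_\Omega(w+Ku)=0$. It exists and is unique because $\int_\Omega K1=\norm1_K^2>0$. It satisfies $\partial_tu=w$ because $\int_\Omega Au=0$. In both cases Poincar\'e's inequality gives $\norm u\le C\norm U_\cH$. Therefore
\begin{equation}\label{equi:eq}
\Big|\int_0^t\big(a(u,u)-\norm w^2\big)\Big|\le C\norm{U_0}_\cH^2 ,
\end{equation}
and this extends to all $U_0\in\cH$ by density.

Now let $\norm{\cA U_0}_\cH=1$, so that $\norm{U_0}_\cH\le C$. The solution $\cA U$ has norm at most $1$, and its first component is $w$. Applying \eqref{equi:eq} to it gives
\[
2\int_0^t\norm{\nabla w}^2\le2\int_0^ta(w,w)\le t+C .
\]
We use the monotonicity of the energy and \eqref{equi:eq} for $U$, and then Lemma \ref{int:lem} and \eqref{energy:eq}. After enlarging $C_\eps$,
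\[
\sqrt t\,\norm{U(t)}_\cH\le\Big(2\int_0^t\norm w^2\Big)^{1/2}+C
\le(1+\eps)\frac{\kappa R}{N}\sqrt{t+C}+(C_\eps N)^{N/2}.
\]
Choose $N=\lfloor(1-\eps)\log t/\log\log t\rfloor$, with $0<\eps<1$. The last term is then $t^{(1-\eps)/2+o(1)}$. Dividing by $\sqrt t$, and letting $t\to\infty$ and then $\eps\to0$, we obtain
\[
\limsup_{t\to\infty}\frac{\log t}{\log\log t}\,\rho(t)\le\kappa R .
\]
This proves (ii) when $\omega=\Omega$, as well as \eqref{sharp:eq} and the upper bound in the disk.

\paragraph{The disk.}
Let $\omega=\Omega=B$, with polar coordinates $(\abs x,\vartheta)$. The form $a$ is invariant under rotations. Hence the space $X_N$ of functions $\chi(\abs x)e^{iN\vartheta}$ reduces $A$. Let $\lambda_N^2$ be the lowest eigenvalue of $A$ on $X_N$, and let $e$ be a normalized eigenfunction.

The angular derivative gives $\lambda_N\ge N/R$. For the converse, test $a$ with $u=\chi(\abs x)e^{iN\vartheta}$, where $\chi\in C_c^\infty((1-\eps)R,R)$ is fixed. Integration by parts gives $\ip{K_v\nabla u,\nabla u}\le C\norm u^2$. Thus $\lambda_N^2\le N^2/((1-\eps)R)^2+C_\eps$, and so $\lambda_N\sim N/R$.

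The moments $m_\gamma$ of $e$ vanish for $\abs\gamma<N$. By \eqref{moments:eq} and the Cauchy--Schwarz inequality,
\[
\norm e_K^2\le\beta_h\int_Be^{-2\alpha\abs x^2}\sum_{n\ge N}\frac{(2\alpha\abs x^2)^n}{n!}\,dx
\le\beta_h\abs B\frac{(2\alpha R^2)^N}{N!}.
\]
For $N=\lceil(1+\eps)\log t/\log\log t\rceil$ the right-hand side is $t^{-1-\eps+o(1)}$. Lemma \ref{low:lem} with $\eta=0$ gives $\rho(t)\ge(1-o(1))R/N$. Since $\eps$ is arbitrary, (iii) is proved.

\paragraph{Partial measurements.}
Here we estimate the resolvent. The equation has real coefficients, so it suffices to treat positive frequencies. Put
\[
H_\lambda=A-\lambda^2+i\lambda K .
\]
Taking the imaginary part of $\ip{H_\lambda u,u}$ gives
\begin{equation}\label{im:eq}
\lambda\norm u_K^2\le\norm{H_\lambda u}\,\norm u .
\end{equation}
Part (a) of the next lemma is a standard reduction (compare \cite{AL}). Part (b) is a variant of the wavepacket criterion of \cite{CPSST} that allows for the term $W$.

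\begin{lem}\label{res:lem}
Let $\lambda\ge1$ and $L\ge1$.
\begin{enumerate}
\item[(a)] If $\norm u\le L\norm{H_\lambda u}$ on $\Dom A$, then $\norm{(i\lambda-\cA)^{-1}}\le C\lambda L$.
\item[(b)] Assume \eqref{W:eq} and fix $\delta>0$. Let $\Pi$ be the spectral projector of $A_0$ for the interval $(\lambda^2-\delta,\lambda^2+\delta)$. If $\norm u\le L\norm u_K$ on the range of $\Pi$, then $\norm{(i\lambda-\cA)^{-1}}\le C_\delta(\lambda L)^4$.
\end{enumerate}
\end{lem}

In (a), the adjoint of $H_\lambda$ is its complex conjugate, so both operators are invertible. We have $a(u,u)=\lambda^2\norm u^2+\operatorname{Re}\ip{H_\lambda u,u}$. Hence both inverses have norm at most $C\lambda L$ from $L^2$ to $V$. By duality, $H_\lambda^{-1}$ has norm at most $C\lambda L$ from $V'$ to $L^2$.

Let $(i\lambda-\cA)(u,w)=F=(f_1,f_2)$. We choose representatives so that $\norm{f_1}\le C\norm F_\cH$ and $i\lambda u=w+f_1$. Then $H_\lambda w=i\lambda f_2-Af_1$ in $V'$, and so $\norm w\le C\lambda L\norm F_\cH$. Finally, since $\lambda\norm u\le\norm w+\norm{f_1}$,
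\[
a(u,u)=\ip{f_2-i\lambda w-Kw,u}\le C\big(\norm F_\cH+\norm w\big)^2 .
\]
This gives (a).

For (b), let $\norm u=1$ and $f=H_\lambda u$, and suppose that $\norm f\le1$. By \eqref{im:eq}, $\norm u_K\le\norm f^{1/2}$. By \eqref{W:eq},
\[
\delta\norm{u-\Pi u}\le\norm{(A_0-\lambda^2)u}=\norm{f-i\lambda Ku-Wu}\le C\lambda\norm f^{3/8}.
\]
We also have $\norm{\Pi u}\le L(\norm u_K+C\norm{u-\Pi u})$. Adding these bounds gives $1\le C_\delta\lambda L\norm f^{3/8}$. Thus (a) applies with the constant $C_\delta(\lambda L)^{8/3}$, and the lemma is proved.

It remains to show that the Gaussian smoothing costs only a logarithm in the exponent of \eqref{BM:eq}.

\begin{lem}\label{spec:lem}
Let $\Omega$ be a $C^2$ domain or a rectangle, and let $\lambda\ge2$. If $u$ is a combination of eigenfunctions of $A_0$ with eigenvalues at most $\lambda^2$, then $\norm u\le e^{C\lambda\log\lambda}\norm u_K$.
\end{lem}

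For the proof, take a density point of $\omega$ as origin, and let $B_r$ denote the disk of radius $r$ around it. Let $u=\sum u_je_j$, with $\norm u=1$ and $A_0e_j=\lambda_j^2e_j$. The function $\sum u_j\cosh(\lambda_js)e_j(x)$ is harmonic in $\Omega\times(-1,1)$, and its $L^2$ norm is at most $Ce^\lambda$. By the interior estimates for harmonic functions, the Taylor coefficients of $u$ of order $n$ at the origin are bounded by $C^{n+1}e^\lambda$.

Let $T$ be the sum of the Taylor terms of $u$ of degree less than $k$. There are constants $r,b>0$, independent of $u$, $\lambda$ and $k$, such that $B_r\subset\Omega$ and
\[
\sup_{B_r}\abs{u-T}\le Ce^{\lambda-k},\qquad\abs T_1+\sup_\Omega\abs T\le Ce^{\lambda+bk}.
\]
We localize with the polynomial
\[
\chi(x)=\Big(1-\frac{\abs x^2}{(\operatorname{diam}\Omega)^2}\Big)^{Jk},
\]
which lies between $0$ and $1$ on $\Omega$. First fix the integer $J$ so that $\chi\le e^{-(b+1)k}$ on $\Omega\setminus B_r$. Then fix $r'\in(0,r)$ so that $\chi\ge e^{-k/2}$ on $B_{r'}$. Neither choice depends on $k$.

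Treating $B_r$ and its complement separately, we find $\norm{\chi(u-T)}\le Ce^{\lambda-k}$. The set $\omega\cap B_{r'}$ has positive area, so \eqref{BM:eq} gives
\[
\Big|\int_\omega u\,\chi\overline T\Big|\ge\int_\omega\chi\abs u^2-Ce^{\lambda-k}\ge e^{-k/2-C_1\lambda}-Ce^{\lambda-k}.
\]
Take $k=\lceil C_2\lambda\rceil$ with $C_2$ large. The right-hand side is then at least $e^{-C\lambda}$. The polynomial $P=\chi\overline T$ has degree at most $C\lambda$, and $\abs P_1\le e^{C\lambda}$. Hence \eqref{pol:eq} gives $\norm u_K^{3/4}\ge e^{-C\lambda\log\lambda}$, which proves the lemma.

When $\beta_v=0$, Lemmas \ref{res:lem}(b) and \ref{spec:lem} give $M(\lambda)\le e^{C\lambda\log\lambda}$ for $\lambda\ge2$. We apply \eqref{BD:eq} with $\lambda$ equal to a small multiple of $\log t/\log\log t$. This proves the remaining case of (ii), and completes the proof of Theorem \ref{thm1}.

\section{The example of rectangular tanks}\label{rect:sec}

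In a disk, the slow modes owe their vanishing moments to the rotational symmetry. In a rectangle, a single product mode has low-order moments of polynomial size. Slower decay therefore requires cancellation between modes of equal or nearly equal frequency, and the rate depends on the arithmetic of the aspect ratio.

\subsection{Convergence rate in a rectangle}

\begin{thm}\label{thm2}
Let $\omega=\Omega$ be a rectangle with sides $L_1$ and $L_2$, and put $\theta=(L_1/L_2)^2$. Consider either case (D) with arbitrary gains, or case (N) with $\beta_v=0$.
\begin{enumerate}
\item[(i)] If $\theta$ is rational, and in particular if $\Omega$ is a square, then
\[
\log\frac1{\rho(t)}\sim\frac{(\log\log t)(\log\log\log t)}{\log4}\qquad(t\to\infty).
\]
\item[(ii)] If $\theta$ lies outside a Lebesgue null set, which does not depend on the gains, then for every $\eps>0$ and all large $t$,
\begin{align*}
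C^{-1}t^{-1/4}&\le\rho(t)\le C_\eps t^{-1/4+\eps}&&\text{in case (D)},\\
C^{-1}t^{-1/8}&\le\rho(t)\le Ct^{-1/8}&&\text{in case (N)}.
\end{align*}
The two lower bounds hold for every $\theta$.
\end{enumerate}
\end{thm}

Thus an arbitrarily small change in one side of a square tank can make the convergence polynomial.

For the proof we rescale space and time, so that $g\bar h=1$ and $\Omega=(0,\pi)\times(0,L_2)$ with $L_2=\pi/\sqrt\theta$. Property \eqref{W:eq} holds in both cases of the theorem. The normalized eigenfunctions of $A_0$ and their eigenvalues are
\[
e_{pq}(x)=\psi_p(x_1)\tilde\psi_q(x_2),\qquad\mu_{pq}=p^2+\theta q^2 .
\]
In case (D), $\psi_p$ and $\tilde\psi_q$ are normalized sines with $p,q\ge1$, and we set $\sigma=1$. In case (N), they are normalized cosines with $p,q\ge0$, and we set $\sigma=2$.

\subsection{Proof of Theorem \ref{thm2}: rational ratios}

Write $\theta=d_2/d_1$ with positive integers $d_1,d_2$, and let $d=d_1d_2$. Distinct eigenvalues differ by at least $1/d_1$. Let $m(\mu)$ be the multiplicity of the eigenvalue $\mu$.

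\paragraph{Multiplicities.}
We need two classical facts. First, $d_1^2\mu_{pq}$ is the norm of the algebraic integer $d_1p+q\sqrt{-d}$. An imaginary quadratic field has at most six units, and its number of ideals of norm $n$ is at most the number of divisors of $n$. Wigert's bound \cite[Theorem 317]{HW} states that the logarithm of the latter is at most $(\log2+o(1))\log n/\log\log n$. Hence
\begin{equation}\label{mult:eq}
\log m(\mu)\le(\log2+o(1))\frac{\log\mu}{\log\log\mu}.
\end{equation}

Second, let $\ell_1<\ell_2<\cdots$ be the primes of the form $X^2+dY^2$ that do not divide $2d$. They have positive density among the primes, by Chebotarev's theorem applied to the ring class field \cite[\S9]{cox}. Each $\ell_i$ is a product of two conjugate elements of $\mathbb Z[\sqrt{-d}]$ that generate distinct prime ideals of the field. Choosing one factor for each $i\le k$ gives $2^k$ integer solutions of $X^2+dY^2=n_k$, where $n_k=\ell_1\cdots\ell_k$. In each solution $XY\neq0$, because $n_k>1$ is squarefree and prime to $d$. Taking $(p,q)=(\abs X,d_1\abs Y)$, we see that $n_k$ is an eigenvalue, with
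\begin{equation}\label{nk:eq}
m(n_k)\ge2^{k-2},\qquad\log n_k\sim k\log k .
\end{equation}

\paragraph{Upper bound.}
The multiplicity limits the cancellation that can occur in an eigenspace.

\begin{lem}\label{eig:lem}
If $A_0u=\mu u$ with $\mu\ge2$, then $\norm u\le\mu^{Cm(\mu)}\norm u_K$.
\end{lem}

To prove this, let $m=m(\mu)$ and $u=\sum c_{pq}e_{pq}$, with $\norm u=1$. In this eigenspace $p$ determines $q$. So $p$ runs over a set $\Lambda\subset[0,\sqrt\mu]$ of $m$ integers, and $m\le1+\sqrt\mu$. Choose $(p_0,q_0)$ with $\abs{c_{p_0q_0}}\ge m^{-1/2}$. We construct a polynomial of low degree that isolates this coefficient.

Let $G$ be the operator on $L^2(0,\pi)$ defined by $G\psi_p=\nu_p\psi_p$, where $\nu_p=p^{-2}$ for $p\ge1$ and $\nu_0=0$. It inverts $-d^2/dx_1^2$, after subtraction of the mean in case (N). So it maps polynomials to polynomials and raises the degree by at most $2$. Put
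\[
Q_0=(\pi-x_1)^\sigma,\qquad
Q=\prod_{p\in\Lambda\setminus\{p_0\}}(G-\nu_p)\,Q_0,\qquad
P(x)=Q(x_1)(L_2-x_2)^\sigma .
\]
Then $\deg P\le2m+2$. Each factor $G-\nu_p$ has norm at most $1$, so $\norm P\le C$, and $\abs P_1\le C^m$ by \eqref{coef:eq}.

The polynomial $Q$ is orthogonal to $\psi_p$ for all $p\in\Lambda\setminus\{p_0\}$. Therefore
\[
\int_\Omega uP=c_{p_0q_0}\prod_{p\in\Lambda\setminus\{p_0\}}(\nu_{p_0}-\nu_p)
\int_0^\pi Q_0\psi_{p_0}\int_0^{L_2}(L_2-x_2)^\sigma\tilde\psi_{q_0}.
\]
Each difference $\abs{\nu_{p_0}-\nu_p}$ is at least $\mu^{-2}$. For $p\ge1$ we have
\[
\int_0^\pi(\pi-s)\sin ps\,ds=\frac\pi p,\qquad\int_0^\pi(\pi-s)^2\cos ps\,ds=\frac{2\pi}{p^2},
\]
and the second integral is positive for $p=0$. So the last two factors both have modulus at least $C^{-1}\mu^{-1}$. Thus $\abs{\int_\Omega uP}\ge\mu^{-Cm}$. Since $m\le1+\sqrt\mu$, inequality \eqref{pol:eq} gives $\norm u_K\ge\mu^{-Cm}$, and the lemma is proved.

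We apply Lemma \ref{res:lem}(b) with $\delta=1/(2d_1)$, so that the spectral interval contains at most one eigenvalue. Lemma \ref{eig:lem} and \eqref{mult:eq} give
\[
M(\lambda)\le\exp\exp\Big((\log4+o(1))\frac{\log\lambda}{\log\log\lambda}\Big).
\]
For $0<\eps<1$, define $\lambda$ by
\[
\log\lambda=(1-\eps)\frac{(\log\log t)(\log\log\log t)}{\log4}.
\]
Then $M(\lambda)\le\exp\big((\log t)^{1-\eps+o(1)}\big)=t^{o(1)}$. So \eqref{BD:eq} gives $\rho(t)\le C/\lambda$ for large $t$.

\paragraph{Lower bound.}
Given a large $t$, let $k$ be the least integer such that $N=2^{k-5}\ge2\log t$, and let $\mu=n_k$. For $e$ in the eigenspace of $\mu$, consider the trace $\partial_{\mathbf n}e$ in case (D), and the trace $e$ in case (N). We require that, on each of the four sides, this trace be orthogonal to the polynomials of degree less than $N$. These are $4N$ linear conditions, and $4N<m(\mu)$ by \eqref{nk:eq}. So they have a solution with $\norm e=1$.

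The operator $\Delta+\mu$ is invertible on the polynomials of degree less than $N$ in two variables. If $P=(\Delta+\mu)Q$ is such a polynomial, Green's formula gives
\[
\int_\Omega eP=\int_{\partial\Omega}(e\,\partial_{\mathbf n}Q-Q\,\partial_{\mathbf n}e)=0 .
\]
The kernels of $K$ and $W$ are entire. Uniformly on $\Omega\times\Omega$, they differ by $O(e^{-N})$ from their Taylor polynomials of degree less than $N$ in the integration variable. Hence
\[
\norm e_K^2+\norm{We}\le Ce^{-N}\le Ct^{-2}.
\]
Lemma \ref{low:lem}, with $\lambda=\sqrt\mu$, $r=We$ and $s=0$, gives $\rho(t)\ge C^{-1}n_k^{-1/2}$. Since $k\sim\log\log t/\log2$, relation \eqref{nk:eq} yields
\[
\tfrac12\log n_k\sim\frac{(\log\log t)(\log\log\log t)}{\log4}.
\]
This matches the upper bound, and (i) is proved.

\subsection{Proof of Theorem \ref{thm2}: generic ratios}

We now write $k=(p,q)$ for an index, and set
\[
\ip k=(1+p)(1+q),\qquad b_k=\ip k^{-\sigma}.
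\]

\paragraph{Damping of a single mode.}
We claim that, for $Z\in C^4(\overline\Omega)$,
\begin{equation}\label{bk:eq}
\abs{\ip{Z,e_k}}\le Cb_k\norm Z_{C^4(\overline\Omega)},\qquad
C^{-1}b_k\le\norm{e_k}_K\le Cb_k .
\end{equation}
The first bound follows from $\sigma$ integrations by parts in each variable whose frequency is non-zero. Applying it to both arguments of the kernel of $K$ gives $\norm{e_k}_K\le Cb_k$.

For the lower bound, the kernel is a product, so $\norm{e_k}_K^2=\beta_hI_p\tilde I_q$. Here
\[
I_p=\int_0^\pi\!\!\int_0^\pi e^{-\alpha(s-s')^2}\psi_p(s)\psi_p(s')\,ds\,ds',
\]
and $\tilde I_q$ is defined in the same way. The one-dimensional form of \eqref{moments:eq} shows that $I_p>0$, and that
\[
I_p\ge C^{-1}\Big|\int_0^\pi s^{\sigma-1}(\pi-s)^\sigma e^{-\alpha s^2}\psi_p(s)\,ds\Big|^2 .
\]
By integration by parts, the modulus of this integral is equivalent to $\sqrt{2/\pi}\,(\pi/p)^\sigma$ as $p\to\infty$. So $I_p\ge C^{-1}(1+p)^{-2\sigma}$, and likewise for $\tilde I_q$. This proves \eqref{bk:eq}. Together with \eqref{W:eq} it gives
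\begin{equation}\label{KW:eq}
\abs{\ip{Ku,e_k}}\le Cb_k\norm u_K,\qquad
\abs{\ip{Wu,e_k}}\le Cb_k\norm u_K^{3/4}\norm u^{1/4}.
\end{equation}

\paragraph{Lower bound.}
Take $e=e_{pp}$ and $\lambda=p\sqrt{1+\theta}$, so that $\norm e_K\le C\lambda^{-2\sigma}$. We apply Lemma \ref{low:lem}. In case (N) we take $\eta=0$. In case (D), by \eqref{KW:eq}, we take $s=3/4$ and $\eta=C\lambda^{-2}$. Choose $p=\lceil C_0t^{1/(4\sigma)}\rceil$ with $C_0$ large. Then $\norm e_K\,t^{1/2}\le1/2$, and in case (D) we have $\eta\lambda^{-1}t^{5/8}=O(t^{-1/8})$. Hence $\rho(t)\ge C^{-1}t^{-1/(4\sigma)}$ for large $t$, whatever the value of $\theta$.

\paragraph{Spectral gaps.}
Minimal gaps in generic rectangles are studied in \cite{BBRR}. We need a weighted bound, which follows from the usual Borel--Cantelli argument.

\begin{lem}\label{gap:lem}
For almost every $\theta>0$ and every $\eps>0$, there is $C$ such that $\abs{\mu_k-\mu_l}\ge C^{-1}\ip k^{-1-\eps}$ for all $k\ne l$.
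\end{lem}

For the proof, restrict $\theta$ to a compact interval of $(0,\infty)$. Fix $k=(p,q)$ and $0<\eta\le1$. Suppose that $\abs{\mu_k-\mu_l}<\eta$ for some $l=(p',q')\ne k$. Then $q'\ne q$ and $q'\le C\ip k$. Put $n=\abs{q^2-q'^2}$. We have
\[
\abs{p-p'}^2\le\abs{p^2-p'^2}\le Cn ,
\]
so for a given $q'$ there are at most $C\sqrt n$ possible values of $p'$. Each of them confines $\theta$ to an interval of length $2\eta/n$. Since $\sqrt n\ge\abs{q-q'}$, the set of such $\theta$ has measure at most
\[
C\eta\sum_{q'\ne q,\ q'\le C\ip k}\frac1{\abs{q-q'}}\le C\eta\log(2\ip k).
\]
With $\eta=\ip k^{-1-\eps}$ this is summable in $k$. So, for almost every $\theta$, the bound holds for all but finitely many $k$. These exceptions are absorbed in the constant, because the spectrum is simple when $\theta$ is irrational. Taking countably many intervals and values of $\eps$ proves the lemma.

\paragraph{Upper bound.}
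Fix $\theta$ as in Lemma \ref{gap:lem} and $0<\eps\le1/2$; constants may now depend on $\eps$. Let $\lambda$ be large, and put $\Gamma=\lambda^{2\eps}$ in case (D) and $\Gamma=1$ in case (N). Let $\mu_j$ be an eigenvalue closest to $\lambda^2$. Then $\ip j\le C\lambda^2$, so $b_j\ge C^{-1}\lambda^{-2\sigma}$. For $k\ne j$,
\[
\delta_k:=\abs{\mu_k-\lambda^2}\ge\tfrac12\abs{\mu_k-\mu_j}\ge C^{-1}\ip k^{-1-\eps}.
\]
We claim that
\begin{equation}\label{sums:eq}
\min_{k\ne j}\delta_k\ge C^{-1}\lambda^{-3},\qquad
\sum_{k\ne j}\frac{b_k^2}{\delta_k}\le\frac{C\Gamma}\lambda,\qquad
\Big(\sum_{k\ne j}\frac{b_k^2}{\delta_k^2}\Big)^{1/2}\le C\Gamma\lambda .
\end{equation}

If $\delta_k<\lambda$, then $\max(p,q)$ is comparable to $\lambda$. In particular $\ip k\le C\lambda^2$, which gives the first bound. In the second bound, the terms with $\delta_k\ge\lambda$ contribute $O(1/\lambda)$, because $\sum b_k^2<\infty$. Among the other terms, each value $n$ of $\min(p,q)$ occurs $O(1)$ times, since changing the larger index by one changes $\mu_k$ by at least $C^{-1}\lambda$. These terms therefore contribute at most
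\[
C\sum_{0\le n\le C\lambda}\big((1+n)\lambda\big)^{1+\eps-2\sigma}\le\frac{C\Gamma}\lambda .
\]
The third bound in \eqref{sums:eq} follows from the first two.

Now let $u=\sum u_ke_k\in\Dom A$ with $\norm u=1$, and let $f=H_\lambda u=\sum f_ke_k$. Put $\xi=\norm u_K+\lambda^{-4}$ in case (D), so that $\norm u_K^{3/4}\le\lambda\xi$. In case (N), where $W=0$, put $\xi=\norm u_K$. In both cases \eqref{KW:eq} gives
\[
\delta_k\abs{u_k}\le\abs{f_k}+C\lambda b_k\xi\qquad(k\ne j).
\]
Let $u'=u-u_je_j$. By \eqref{sums:eq}, \eqref{bk:eq} and the Cauchy--Schwarz inequality,
\[
\norm{u'}\le C\Gamma\lambda^2\big(\lambda\norm f+\xi\big),\qquad
\norm{u'}_K\le C\sum_{k\ne j}b_k\abs{u_k}\le C\Gamma\big(\lambda\norm f+\xi\big).
\]
The remaining coefficient satisfies $\abs{u_j}\le Cb_j^{-1}(\norm u_K+\norm{u'}_K)$. Thus
\[
1\le\abs{u_j}+\norm{u'}\le C\Gamma\lambda^{2\sigma}\big(\lambda\norm f+\xi\big).
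\]
In case (D) the term $\lambda^{-4}$ in $\xi$ contributes $O(\lambda^{-1})$ to the right-hand side, and is absorbed. Using \eqref{im:eq}, we get
\[
1\le C\Gamma\big(\lambda^{2\sigma+1}\norm f+\lambda^{2\sigma-1/2}\norm f^{1/2}\big).
\]
Since $2\sigma+1\le4\sigma-1$, this implies $\norm f\ge C^{-1}\Gamma^{-2}\lambda^{1-4\sigma}$. Lemma \ref{res:lem}(a) now gives $M(\lambda)=O(\lambda^{4+4\eps})$ in case (D), and $M(\lambda)=O(\lambda^8)$ in case (N). The theorem of Borichev and Tomilov yields the upper bounds in (ii). This completes the proof of Theorem \ref{thm2}.

\section{Conclusion}\label{ccl:sec}

We have made the convergence theorem of \cite{AB} quantitative, and extended it to general tanks and partial measurements. For full measurements the linearized error always decays at least like $\log\log t/\log t$, and the disk attains this rate. The square is faster, and almost every rectangle gives polynomial decay, under the assumptions of Theorem \ref{thm2}. In all three cases the order of the rate is set by the tank and its boundary condition, and the gains do not change it.

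We end with three comments.
\begin{enumerate}
\item The Fourier computation in \cite{AB} treats $\sin px_1\sin qx_2$ as an eigenfunction of the convolutions. This is exact if the error is extended by odd reflection, but not if it is extended by zero. With reflection, this mode has damping $(\pi\beta_h/\alpha_h)e^{-(p^2+q^2)/(4\alpha_h)}$, and the proof of Lemma \ref{low:lem} gives $\rho(t)\ge C^{-1}(\log t)^{-1/2}$. So the truncated observer is asymptotically faster than the Fourier computation suggests.
\item When $\beta_v>0$, we have not obtained an explicit rate for partial measurements, nor the exact rate in a rectangle with rigid walls. Theorem \ref{thm1} gives strong convergence in the first situation, and the bound $O(\log\log t/\log t)$ in the second.
\item Like the theorem of \cite{AB}, our results concern the linearized error. We make no claim about the non-linear error equation.
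\end{enumerate}

\end{document}
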